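\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lmd}{\lambda}
\newcommand{\dt}{\delta}
\newcommand{\cP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Algebraic Degree by Counting Zeros and Poles]
{Algebraic Degree of Polynomial Optimization\\ by Counting Zeros and Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Nie and Ranestad gives the number of complex solutions to the
critical equations of a generic polynomial optimization problem, and says that
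this number is an upper bound for special problems with finitely many
solutions. We give an elementary proof of both statements. The formula follows,
by induction on the number of variables, from the fact that a meromorphic
function on a compact Riemann surface has as many zeros as poles. The proof
uses no Chern classes, Euler characteristics or determinantal ideals, and it
does not use B\'ezout's theorem.
\end{abstract}

\keywords{algebraic degree, polynomial optimization, critical point,
Lagrange multiplier, polar curve}

\maketitle

\section{Introduction}

Let $f_0,\ldots,f_m$ be real polynomials in $x=(x_1,\ldots,x_n)$ of positive
degrees $d_0,\ldots,d_m$. They define the problem
\begin{equation}\label{POP}
\left\{\begin{array}{rl}
\underset{x\in\re^n}{\min} & f_0(x)\\
\text{s.t.} & f_1(x)=\cdots=f_m(x)=0,
\end{array}\right.
\end{equation}
whose Karush--Kuhn--Tucker (KKT) system is
\begin{equation}\label{KKT}
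\nabla f_0(x)+\sum_{i=1}^m\lmd_i\nabla f_i(x)=0,
\qquad f_1(x)=\cdots=f_m(x)=0.
\end{equation}
The number of solutions $(x,\lmd)\in\cpx^{n+m}$ of \eqref{KKT}, when finite, is
the \emph{algebraic degree} of \eqref{POP}. For generic data it is also the
degree of each optimal coordinate as an algebraic function of the coefficients.
We first recall how it has been computed.

Two extreme cases follow from B\'ezout's theorem: the generic degree is
$(d_0-1)^n$ when $m=0$, and $d_1\cdots d_n$ when $m=n$. In between, the critical
points are described by a rank condition on the Jacobian matrix. Nie and
Ranestad \cite[Theorem~2.2]{NR} obtained the general formula by applying the
Thom--Porteous--Giambelli formula to this condition, together with the theorems
of Bertini and B\'ezout.

An equivalent formula, written as a Taylor coefficient, appears earlier in work
of Koll\'ar \cite[Proposition~13]{Kol}. His proof is the shortest that we know
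of. It compares the Euler characteristics of the complex feasible set and of a
level set of $f_0$, using a blow-up and the Picard--Lefschetz formulas, and
then evaluates them from the Chern classes of complete intersections.

Later work extends the count in several directions. Rose \cite{Ros} and
Lindberg, Monin and Rose \cite{LMR} treat multigraded and sparse problems by
intersection theory on toric varieties. Spaenlehauer \cite{Spa} computes a
Hilbert series for the critical equations from the Eagon--Northcott complex.
Upper bounds are derived from polar degrees in \cite{SS} and from determinantal
homotopies in \cite{HSSV}.

In this paper we prove the theorem of \cite{NR} without this machinery. Regard
$x_n$ as a parameter and optimize over the other variables. The critical points
then sweep out a curve. It carries two natural functions, the critical value
and its derivative with respect to the parameter. Equating the numbers of zeros
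and poles of each gives a recursion like Pascal's rule, and the formula is its
solution.

The curve is a polar curve, and induction along polar curves is an old idea. It
underlies Teissier's lemma \cite{Tei} and the L\^e--Greuel formula
\cite{Le,Gre} for Milnor numbers. Inductive counts for rank conditions go back
at least to Cayley \cite{Cay}. The Lagrange equations are homogenized on a
projective bundle in \cite{LMR}, as they are here. Our genericity statement is
an instance of Thom's transversality argument, used for critical points in
\cite{SS}, and our upper bound is the usual semicontinuity argument, as in
\cite{Kol}. What we add is Proposition~\ref{prop:rec}, which replaces all the
intersection theory and topology in the earlier proofs.

We call a property \emph{generic} if it holds on a nonempty Zariski open subset
of the space of coefficients. Such a subset is dense, and its preimage under a
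surjective linear map is again such a subset. Besides the implicit function
theorem, the proof uses three textbook facts.
\begin{itemize}
\item[(A)] A morphism from a smooth complex variety to $\cpx^r$ has surjective
differential at every point of a generic fiber, which may be empty (Sard's
theorem, \cite[III.10.7]{Har}).
\item[(B)] A nonzero meromorphic function on a compact connected Riemann
surface has equally many zeros and poles, counted with multiplicity
\cite[\S4]{For}.
\item[(C)] If $\Psi:\cpx^r\to\cpx^r$ is holomorphic and $p$ is isolated in its
fiber, then $\Psi$ maps every neighborhood of $p$ onto a neighborhood of
$\Psi(p)$ \cite[Chapter~5, \S2]{GH}.
\end{itemize}
Fact (C) is needed only for the upper bound.

Section~2 proves the recursion and deduces the theorem. Section~3 shows what
the recursion says for some familiar classes of problems.

\section{A recursion for algebraic degree}

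We allow any $n,m\ge0$ and $d_0,\ldots,d_m\ge1$. Let $\cP$ be the vector space
of tuples $f=(f_0,\ldots,f_m)$ of complex polynomials in $n$ variables with
$\deg f_i\le d_i$. Give the objective a multiplier $\lmd_0$ of its own, regard
$\lmd=(\lmd_0:\cdots:\lmd_m)$ as a point of $\P^m$, and put
\[
L_j=\sum_{i=0}^m\lmd_i\frac{\partial f_i}{\partial x_j},\qquad j=1,\ldots,n.
\]
Differentials on $\cpx^n\times\P^m$ are taken in the charts $\lmd_k=1$.

\begin{prop}\label{prop:gen}
Let $f$ be generic. At each point of $\cpx^n\times\P^m$, those members of the
list
\begin{equation}\label{list}
\lmd_0,\quad f_0,\ldots,f_m,\quad L_1,\ldots,L_n
\end{equation}
that vanish there have linearly independent differentials. In particular, at
most $n+m$ of them vanish at any one point.
\end{prop}

\begin{proof}
It suffices to treat the common zeros of one sublist in one chart $\lmd_k=1$.
Let $Y$ be the chart or, if $\lmd_0$ belongs to the sublist, its subset
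$\lmd_0=0$. The members of the sublist other than $\lmd_0$ define a map
$\Phi:Y\times\cP\to\cpx^r$. We must show that, for generic $f$, the partial
differential $d_y\Phi$ is onto wherever $\Phi(y,f)=0$.

For fixed $y$, the map $\Phi(y,\cdot)$ is linear. It is onto, because
$\lmd_k=1$ and the values and gradients of the $f_i$ at a point can be
prescribed freely. So $Z=\Phi^{-1}(0)$ is smooth. Apply (A) to the projection
$Z\to\cP$. At a point $(y,f)\in Z$ with $f$ generic, every $h\in\cP$ lifts to a
tangent vector $(v,h)$ of $Z$, which means that $d_y\Phi(v)=-\Phi(y,h)$. Hence
$d_y\Phi$ is onto.
\end{proof}

For generic $f$ we count the solutions in $\cpx^n\times\P^m$ of two systems,
the second for $n\ge1$:
\begin{align*}
N(f)&=\#\{f_1=\cdots=f_m=L_1=\cdots=L_{n-1}=L_n=0\},\\
T(f)&=\#\{f_1=\cdots=f_m=L_1=\cdots=L_{n-1}=f_0=0\}.
\end{align*}
Each system consists of $n+m$ members of \eqref{list}. So its solutions are
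nonsingular, hence finite in number, and no other member of \eqref{list}
vanishes at them. We call the solutions of the first system the \emph{critical
points} of $f$. Thus
\begin{equation}\label{nonzero}
\lmd_0f_0\ne0\quad\text{at every critical point of a generic tuple } f.
\end{equation}
Scaling to $\lmd_0=1$, we see that $N(f)$ is the number of solutions of
\eqref{KKT}. By Lagrange's multiplier rule, every local minimizer of a generic
problem \eqref{POP} gives a critical point, and so satisfies \eqref{KKT}.

Let $\tilde f_i(x_0,\ldots,x_n)=x_0^{d_i}f_i(x/x_0)$. For $n\ge1$, define a
tuple $g$ in $n-1$ variables by
\[
g_i=\tilde f_i(0,x_1,\ldots,x_{n-1},1),\qquad i=0,\ldots,m.
\]
A prime will mean that the objective is dropped and the first constraint takes
its place: $f'=(f_1,\ldots,f_m)$ and $g'=(g_1,\ldots,g_m)$. When $m=0$ we set
$T(f')=N(g')=0$.

\begin{prop}\label{prop:rec}
If $n\ge1$ and $f$ is generic, then
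\[
T(f)=d_0N(g)\qquad\text{and}\qquad N(f)=(d_0-1)N(g)+T(f').
\]
\end{prop}

\begin{proof}
Let $X$ be the set of pairs of nonzero vectors
$(\tilde x,\lmd)\in\cpx^{n+1}\times\cpx^{m+1}$, modulo the scalings
\[
\tilde x\mapsto s\tilde x,\qquad \lmd_i\mapsto ts^{1-d_i}\lmd_i
\qquad(s,t\in\cpx^*).
\]
Setting $x_k=1$ identifies the part $x_k\ne0$ of $X$ with $\cpx^n\times\P^m$.
So $X$ is a $\P^m$-bundle over $\P^n$, and in particular a compact complex
manifold. The scalings multiply $\tilde f_i$ by $s^{d_i}$, and they multiply
$\tilde L_j=\sum_i\lmd_i\,\partial\tilde f_i/\partial x_j$ by $t$. We may
therefore define the compact set
\[
C=\{\tilde f_1=\cdots=\tilde f_m=\tilde L_1=\cdots=\tilde L_{n-1}=0\}\subset X.
\]
We claim that $C$ is a smooth curve, possibly empty or disconnected, on which
$x_0,\tilde f_0,\tilde L_n,\lmd_0$ have only simple zeros, in the following
numbers:
\begin{equation}\label{table}
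\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & x_0 & \tilde f_0 & \tilde L_n & \lmd_0\\ \hline
\text{zeros on } C & N(g) & T(f) & N(f) & T(f')
\end{array}
\end{equation}

In the part $x_0=1$, Proposition~\ref{prop:gen} says that $C$ is a smooth curve
and that the zeros of $f_0$, $L_n$ and $\lmd_0$ on it are simple. By
definition there are $T(f)$, $N(f)$ and $T(f')$ of them.

Now let $p\in C$ have $x_0=0$. Let $x_k$ be the last nonzero entry of
$\tilde x$ at $p$, and scale it to~$1$. Then $p$ is a critical point of the
tuple $\tilde f(0,x_1,\ldots,x_{k-1},1,0,\ldots,0)$ in $k-1$ variables. For
each $k$ this tuple is generic, since it depends linearly and surjectively on
$f$. So $\lmd_0\tilde f_0\ne0$ at $p$, by \eqref{nonzero}. Euler's identity
$\sum_{j=0}^nx_j\tilde L_j=\sum_{i=0}^md_i\lmd_i\tilde f_i$ reduces at $p$ to
\[
x_n\tilde L_n=d_0\lmd_0\tilde f_0\ne0.
\]
Hence $k=n$, and none of $\tilde f_0,\tilde L_n,\lmd_0$ vanishes at $p$. The
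points of $C$ with $x_0=0$ are therefore exactly the $N(g)$ critical points of
$g$. These are nonsingular. That is, in the part $x_n=1$ the equations of $C$
have an invertible Jacobian at $p$ with respect to $(x_1,\ldots,x_{n-1},\lmd)$.
By the implicit function theorem, $C$ is a smooth curve near $p$ with local
coordinate $x_0$. This proves the claim.

The two quotients
\[
u=\frac{\tilde f_0}{x_0^{d_0}},\qquad
w=\frac{\tilde L_n}{\lmd_0\,x_0^{d_0-1}}
\]
are invariant under the scalings. By the claim they are meromorphic functions
on $C$, not identically zero on any component. Apply (B) on each component and
read off the totals from \eqref{table}. The function $u$ gives the first
identity, and $w$ gives the second.
\end{proof}

Write $D_r(a_0,\ldots,a_m)$ for the sum of all monomials of degree $r$ in
$a_0,\ldots,a_m$, so that $D_0=1$ and $D_r=0$ for $r<0$.

\begin{theorem}[{\cite[Theorem~2.2]{NR}}]\label{thm}
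For generic $f\in\cP$, the system \eqref{KKT} has exactly
\[
\dt=d_1\cdots d_m\,D_{n-m}(d_0-1,d_1-1,\ldots,d_m-1)
\]
complex solutions, all nonsingular. For every $f\in\cP$ it has at most $\dt$
isolated solutions. In particular, the algebraic degree of \eqref{POP} is at
most $\dt$ whenever \eqref{KKT} is zero-dimensional.
\end{theorem}

\begin{proof}
We prove $N(f)=\dt$ by induction on $n$, for all $m$ and all degrees at once.
If $n=0$, the $f_i$ are nonzero constants, and both sides are $1$ for $m=0$ and
$0$ for $m>0$. Let $n\ge1$. The tuples $f'$, $g$ and $g'$ are generic along
with $f$. The second identity of Proposition~\ref{prop:rec} for $f$ and the
first one for $f'$ give
\begin{equation}\label{rec}
N(f)=(d_0-1)\,N(g)+d_1N(g').
\end{equation}
On the other hand, separating the monomials that contain $a_0$ from the rest
gives
\[
D_{n-m}(a_0,\ldots,a_m)=a_0D_{n-1-m}(a_0,\ldots,a_m)+D_{n-m}(a_1,\ldots,a_m).
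\]
In both equations the last term is absent if $m=0$. Put $a_i=d_i-1$ and
multiply by $d_1\cdots d_m$. The left side becomes $\dt$, and by induction the
right side becomes that of \eqref{rec}.

Now let $f$ be arbitrary. Let $z_1,\ldots,z_r\in\cpx^{n+m}$ be distinct
isolated solutions of \eqref{KKT}, with disjoint neighborhoods
$U_1,\ldots,U_r$. Write $K_h(z)=0$ for the KKT system of $h\in\cP$, and apply
(C) to the map $(z,h)\mapsto(K_h(z),h)$ of $\cpx^{n+m}\times\cP$ to itself at
the points $(z_a,f)$. It shows that, for all $h$ close to $f$, the system
$K_h=0$ has a solution in each $U_a$. Taking $h$ generic gives $r\le\dt$.
\end{proof}

\begin{remark}
For special data it matters that the hypothesis and the conclusion both concern
the solutions $(x,\lmd)$ of \eqref{KKT}. Take $n=m=2$. For
$f=(x_1^3-3x_1,\,x_2,\,x_2)$ we have $\dt=1$, while two points $x$ occur in
\eqref{KKT}, each with a line of multipliers. For
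$f=(x_1^{12}-24x_1+x_2,\;x_2^3-x_2^2,\;x_1x_2^2)$ we have $\dt=9$ and
\eqref{KKT} has a single solution, while the minimizer $(2^{1/11},0)$ fails
\eqref{KKT} and has degree $11$ over $\mathbb{Q}$.
\end{remark}

\begin{exm}
Let $n=2$ and $m=1$. Then $C$ is isomorphic to the plane curve
$\tilde f_1=0$, and $u=f_0$, $w=df_0/dx_2$. The function $w$ has a pole of order
$d_0-1$ at each of the $d_1$ points at infinity. It has a simple pole at each of
the $d_1(d_1-1)$ points where the tangent is parallel to the $x_1$-axis. So it
has $d_1(d_0+d_1-2)$ zeros, and these are the critical points.
\end{exm}

For completeness, we check that the number of solutions is also the degree of
the coordinates as algebraic functions of the data.

\begin{corollary}\label{cor:deg}
Fix $1\le j\le n$.
\begin{itemize}
\item[(i)] If \eqref{KKT} is zero-dimensional, the coordinate $x_j$ of any
solution has degree at most $\dt$ over the field $F$ generated by the
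coefficients of $f$.
\item[(ii)] If $\dt>0$, there is an irreducible polynomial $Q(t,f)$ on
$\cpx\times\cP$, of degree exactly $\dt$ in $t$, whose roots for generic $f$
are the coordinates $x_j$ of the solutions of \eqref{KKT}.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The automorphisms of $\cpx$ over $F$ permute the solutions. So the product
of $t-x_j$ over all solutions lies in $F[t]$, and its degree is at most $\dt$.

(ii) The equations \eqref{KKT} express the linear coefficients of $f_0$ and the
constant terms of $f_1,\ldots,f_m$ as polynomials in $x$, $\lmd$ and the other
coefficients. So their solutions $(x,\lmd,f)$ form an irreducible variety of
dimension $\dim\cP$, which dominates $\cP$ because $\dt>0$. The closure of its
image under $(x,\lmd,f)\mapsto(x_j,f)$ is therefore the zero set of an
irreducible polynomial $Q$. For generic $f$, the roots of $Q(\cdot,f)$ are
simple and are exactly the values of $x_j$ at the solutions.

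It remains to see that there are $\dt$ distinct values. For generic $f$,
distinct solutions have distinct $x$, since the multipliers belonging to a
given $x$ form an affine space and are finite in number. A linear change of
variables then produces a tuple with $\dt$ nonsingular solutions whose
coordinates $x_j$ are distinct. By the implicit function theorem all nearby
tuples have this property, and some of them are generic.
\end{proof}

Inequality constraints need no new argument. As noted in \cite{NR}, a local
minimizer remains one when the active inequalities are made equalities and the
others are discarded. So Theorem~\ref{thm} and Corollary~\ref{cor:deg} apply,
with $f_1,\ldots,f_m$ the constraints that hold with equality at the minimizer.

\section{Some special cases}

Write $\dt_n(d_0;d_1,\ldots,d_m)$ for the generic algebraic degree in $n$
variables. Then \eqref{rec} reads
\begin{equation}\label{pascal}
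\dt_n(d_0;d_1,\ldots,d_m)=(d_0-1)\,\dt_{n-1}(d_0;d_1,\ldots,d_m)
+d_1\,\dt_{n-1}(d_1;d_2,\ldots,d_m).
\end{equation}

\subsection{Unconstrained and fully constrained optimization}
For $m=0$ only the first term of \eqref{pascal} is present, and the degree is
$(d_0-1)^n$. For $m=n$ the first term vanishes, and the degree is
$d_1\cdots d_n$. Thus the two B\'ezout numbers of the introduction are
consequences of the recursion.

\subsection{Quadratically constrained quadratic programming}
Let all $d_i$ equal $2$, and denote the degree by $2^m\,b(n,m)$. Then
\eqref{pascal} is Pascal's rule $b(n,m)=b(n-1,m)+b(n-1,m-1)$. Hence the degree
is $2^m\binom{n}{m}$.

\subsection{Linear objectives and cone programming}
If $d_0=1$, the first term of \eqref{pascal} drops out. The degree is then
$d_1$ times that of a problem in $n-1$ variables whose objective has degree
$d_1$. With $k$ linear constraints and $m-k\ge1$ constraints of degree $p\ge2$,
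where $m\le n$, it equals
\[
p^{m-k}(p-1)^{n-m}\binom{n-k-1}{m-k-1}.
\]
This is the bound given in \cite[Section~3]{NR} for second order ($p=2$) and
$p$-th order cone programs. Its sharpness within those structured families is a
separate question, for which we refer to that paper.

\end{document}
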